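\documentclass[a4paper,12pt]{article}

\usepackage[sort&compress]{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\usepackage{amsthm, amsmath, amssymb}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem{thm}{\indent Theorem}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{{\sf E}}
\newcommand{\eps}{\varepsilon}

\title{An elementary proof of identifiability for a semiparametric two-groups model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, direct proof of Martin and Tokdar's identifiability theorem for the two-groups model with an empirical null. The null scale is the limiting slope of the normal quantile plot, the binomial theorem then gives the moments of the mixing distribution, and the only atom of that distribution gives the null mean and proportion. No characteristic functions are needed. The original statement omits a necessary normalization of the non-null scaling factor, which we supply without removing any density from the model. A brief supplement covers all supersmooth kernels, as the original proof does, and also every kernel with unbounded support.
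\end{abstract}

\section{Introduction}
\label{S:intro}

When thousands of hypotheses are tested together, as in a microarray study, it is common to describe the z-scores by the \emph{two-groups model}
\begin{equation}
\label{eq:two-groups}
f(z) = \pi f_0(z) + (1-\pi) f_1(z),
\end{equation}
in which a proportion $\pi$ of the cases follow a null density $f_0$ and the rest follow $f_1$. \citet{efron2004} recommends learning the mean $\mu$ and scale $\sigma$ of the null from the data. This raises the question of whether $f$ determines its components. \citet{mt2012} show that it does when $f_1$ is a continuous mixture of shifts of $f_0$ over a bounded interval. They equate two characteristic functions, pass to a sequence of frequencies that removes a phase factor, and bound a ratio by the Riemann--Lebesgue lemma. A supersmoothness estimate makes the same ratio diverge unless the two scales agree.

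The question is closely related to deconvolution with an unknown noise level. \citet{matias2002} studies normal noise, and \citet{bm2005} identify the scale when the Fourier transform of the signal decays more slowly than that of the noise. For normal noise, the shortest earlier route known to us is that of \citet{svb2010}, which is in the spirit of \citet{reiersol1950}. One cancels the smaller normal factor from two characteristic functions and applies the Fourier uniqueness theorem. If the scales differ, then one signal distribution is a normal convolution of the other, so it cannot vanish on a set of positive Lebesgue measure. Identifiability of the scale and of a compactly supported mixing distribution also follows from the much more general Theorem~3.1 of \citet{nn2026}, whose proof uses Hardy's uncertainty principle.

These arguments all draw on the Fourier transform of the kernel. In this paper we observe that a cruder fact is enough: \emph{the shifts are bounded and the noise is not}. A bounded shift moves every quantile by a bounded amount, so $\sigma$ can be read off the extreme quantiles. The rest follows from the binomial theorem and Weierstrass's approximation theorem. These ingredients are all standard, and separating mixture components by their limiting behavior is an old idea \citep{teicher1963}. Our contribution is to use them in place of the Fourier analysis.

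\section{Model specification}
\label{S:model}

Let $p$ be a known density, for now ${\sf N}(0,1)$. The model of \citet{mt2012} is \eqref{eq:two-groups} with
\begin{equation}
\label{eq:model}
f_0(z) = \frac1\sigma\, p\Bigl(\frac{z-\mu}{\sigma}\Bigr), \qquad f_1(z) = \int_{-1}^1 f_0(z - \tau\sigma u)\, \psi(u) \,du,
\end{equation}
where $\mu \in \RR$, $\sigma > 0$, $0 < \pi < 1$, $\tau \geq 1$, and $\psi$ is a Lebesgue probability density vanishing outside $[-1,1]$. Densities that agree almost everywhere are regarded as equal.

The substitution $v = \tau u$ shows that $\tau$ and $\psi$ enter \eqref{eq:model} only through the density
\[ \psi_\tau(v) = \tau^{-1}\psi(v/\tau). \]
A convention is therefore needed to tell them apart. Call $\tau$ \emph{minimal} if it is the smallest $t \geq 1$ such that $\psi_\tau$ is concentrated on $[-t,t]$. This is automatic when the support of $\psi$ is all of $[-1,1]$, or merely contains an endpoint. It can always be arranged without changing $f_0$, $f_1$ or $\pi$, by replacing $\tau$ with that smallest $t$ and $\psi(u)$ with $t\psi_\tau(tu)$. The following theorem is proved in Appendix~\ref{S:proof}.

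\begin{thm}
\label{thm:normal}
Let $p$ be the ${\sf N}(0,1)$ density. Two parameter values give the same $f$ if and only if they have the same $(\mu,\sigma,\pi,\psi_\tau)$. In particular, with $\tau$ taken minimal, the parameters $(\mu,\sigma,\pi,\tau,\psi)$ are identifiable.
\end{thm}

This is Theorem~1 of \citet{mt2012}, with the normalization made explicit. If their $\psi$ is understood to have support $[-1,1]$, their statement follows as it stands. If $\psi$ is unrestricted, their assertion about the pair $(\tau,\psi)$ is false (Section~\ref{SS:tau}), and the first part of Theorem~\ref{thm:normal} says exactly what is identifiable. In either case $f$ determines $\pi$, $f_0$, $f_1$, and the local false discovery rate $\pi f_0/f$.

The appendix of \citet{mt2012} also treats symmetric kernels that are \emph{supersmooth} \citep{fan1991}. With a star denoting a characteristic function, this means that
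\begin{equation}
\label{eq:supersmooth}
d_0 |t|^{\beta_0} e^{-|t|^\beta/\gamma} \leq |p^*(t)| \leq d_1 |t|^{\beta_1} e^{-|t|^\beta/\gamma} \quad \text{for all large $|t|$},
\end{equation}
where $d_0,d_1,\beta,\gamma > 0$ and $\beta_0,\beta_1 \in \RR$. Their extension is contained in the next result, proved in Appendix~\ref{S:general}, which does not require symmetry.

\begin{thm}
\label{thm:general}
The conclusions of Theorem~\ref{thm:normal} hold for every density $p$ that has unbounded support or is supersmooth.
\end{thm}

\section{Examples}
\label{S:examples}

\subsection{Restrictions on the parameters}
\label{SS:tau}

Take $\tau = 2$ with $\psi$ uniform on $[-1,1]$, or $\tau = 4$ with $\psi$ uniform on $[-\frac12,\frac12]$. In both cases $\psi_\tau$ is uniform on $[-2,2]$, so the two choices give the same $f$. Thus $\tau$ must be normalized.

The endpoints of the range of $\pi$ must also be excluded. At $\pi = 1$, the pair $(\tau,\psi)$ drops out of $f$. At $\pi = 0$ and $\sigma = \tau = 1$, the choice $\mu = 0$ with $\psi$ uniform on $[0,1]$ gives the same $f$ as $\mu = 1$ with $\psi$ uniform on $[-1,0]$.

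\subsection{Restrictions on the kernel}
\label{SS:kernel}

Unbounded support covers the normal and Student-t kernels named by \citet{mt2012}. It also covers kernels that are not supersmooth, such as the Laplace and the exponential.

Some condition on $p$ is needed, however. Let $Y, Y_0, Y_1, \ldots$ be independent, each equal to $0$ with probability $\frac12$ and otherwise uniform on $[-1,1]$. The bounded, symmetric variable $\eps = \sum_{j \geq 0} 2^{-j} Y_j$ has a density $p$, as one sees by conditioning on the first index $j$ with $Y_j \neq 0$. The variable $\eps' = \sum_{j \geq 0} 2^{-j} Y_{j+1}$ has the same density, and
\[ Y + \eps = (Y + Y_0) + \tfrac12 \eps'. \]
The left side follows the model with $(\mu,\sigma,\pi,\tau) = (0,1,\frac12,1)$, and the right side follows it with $(\mu,\sigma,\pi,\tau) = (0,\frac12,\frac14,4)$.

\section{Discussion}
\label{S:discuss}

The proof of Theorem~\ref{thm:normal} uses only two properties of the normal distribution: it is unbounded above, and its moments are finite. It dispenses with the Riemann--Lebesgue lemma, the sequence of frequencies and the decay estimates of the original argument. The cancellation argument of \citet{svb2010} is also short, but it needs the Fourier uniqueness theorem and the explicit normal characteristic function. Neither is needed here, and the parameters are recovered from $f$ one after another, with no argument by contradiction.

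The proof also shows what each assumption does. Boundedness of the shifts identifies $\sigma$ and the whole mixing distribution. The requirement that $\psi$ be a density serves only to single out the null as the one atom. Our reliance on boundedness has a price: the Fourier method extends to unbounded shifts, which lie outside model \eqref{eq:model}, and the quantile bound does not.

\appendix

\section{Proof of Theorem~\ref{thm:normal}}
\label{S:proof}

By \eqref{eq:two-groups} and \eqref{eq:model}, $f$ is the density of
\[ Z = X + \sigma\eps, \]
where $\eps \sim p$ is independent of $X$, and $(X-\mu)/\sigma$ equals $0$ with probability $\pi$ and is otherwise drawn from $\psi_\tau$. So $(\mu,\sigma,\pi,\psi_\tau)$ determines $f$. For the converse, note that $|X| \leq c$ with $c = |\mu| + \tau\sigma$.

\medskip

\emph{Step 1: $f$ determines $\sigma$.} Write $Q_W(a) = \inf\{w : {\sf P}(W \leq w) \geq a\}$, $0<a<1$, for the quantile function of a random variable $W$. Since $\sigma\eps - c \leq Z \leq \sigma\eps + c$, we have $|Q_Z(a) - \sigma Q_\eps(a)| \leq c$. As $Q_\eps(a) \to \infty$ when $a \to 1$,
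\begin{equation}
\label{eq:scale}
\sigma = \lim_{a \to 1} \frac{Q_Z(a)}{Q_\eps(a)}.
\end{equation}

\emph{Step 2: $f$ determines the distribution of $X$.} With $\sigma$ known, the binomial theorem and independence give the moments of $X$ recursively:
\begin{equation}
\label{eq:moments}
\E(X^n) = \E(Z^n) - \sum_{j=0}^{n-1} \binom{n}{j} \sigma^{n-j}\, \E(\eps^{n-j})\, \E(X^j), \qquad n \geq 1.
\end{equation}
Two compactly supported distributions with the same moments are equal because, by Weierstrass's theorem, polynomials are uniformly dense in the continuous functions on a compact interval containing both supports.

\medskip

\emph{Step 3: $f$ determines the remaining parameters.} The distribution of $X$ has exactly one atom. Its location is $\mu$ and its mass is $\pi$. The conditional density of $(X-\mu)/\sigma$ given $X \neq \mu$ is $\psi_\tau$. Finally, a minimal $\tau$ is by definition a function of $\psi_\tau$, and $\psi(u) = \tau\psi_\tau(\tau u)$. \qed

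\section{Proof of Theorem~\ref{thm:general}}
\label{S:general}

We follow the same three steps, writing $G$ for the distribution of $X$.

If $p$ has unbounded support, Step~1 is unchanged, except that we let $a \to 0$ in \eqref{eq:scale} when the support is unbounded only below. Otherwise $p$ is supersmooth, and we compare rates of decay, as do \citet{bm2005} and \citet{mt2012}. Suppose that $(\sigma_1,G_1)$ and $(\sigma_2,G_2)$ give the same $f$, with $\sigma_1 < \sigma_2$. Then $G_1^*(t)\, p^*(\sigma_1 t) = G_2^*(t)\, p^*(\sigma_2 t)$ and $|G_2^*| \leq 1$, so \eqref{eq:supersmooth} gives, for a constant $C$ and all large $|t|$,
\[ |G_1^*(t)| \leq \Bigl| \frac{p^*(\sigma_2 t)}{p^*(\sigma_1 t)} \Bigr| \leq C |t|^{\beta_1 - \beta_0} \exp\{-(\sigma_2^\beta - \sigma_1^\beta)|t|^\beta/\gamma\}. \]
Hence $G_1^*$ is integrable. A distribution with an integrable characteristic function has a density \citep[][Section~26]{billingsley}, but $G_1$ has an atom. So $f$ determines $\sigma$.

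In Step~2, the recursion \eqref{eq:moments} applies whenever $p$ has all its moments. In general, $p^*$ is continuous with $p^*(0) = 1$, so $G^*(t) = f^*(t)/p^*(\sigma t)$ near $t=0$. As $X$ is bounded, the $n$th derivative of this known function at $0$ is $i^n \E(X^n)$. The moments then determine $G$ as before.

Step~3 does not involve $p$. \qed

\medskip

The appendix of \citet{mt2012} writes the shift as $\tau u$ in place of $\tau\sigma u$. Both proofs apply to that parametrization on replacing $(X-\mu)/\sigma$ by $X - \mu$ and taking $c = |\mu| + \tau$.

\end{document}
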